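# Who May Rate Whom: Limits of Trust-Based Task Allocation under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-based mechanisms allocate a task using the agents' ratings of one another. They are efficient, but they pay the losing agents and can run a deficit. We show that the cost of removing this deficit is governed by the directed network of who rates whom. We consider one task of known value, risk-neutral agents, and randomised mechanisms that are ex-post incentive compatible and individually rational in expectation. Our lower bounds allow arbitrary outcome-contingent payments and assume a mild smoothness and sensitivity condition on trust, which weighted averages with positive weights satisfy.

If no deficit is allowed, the best approximation ratio for social welfare on every network is exactly the size of its largest transitive subtournament. A subsidy of a small fraction $\beta$ of the optimal welfare can reduce this ratio exponentially. On a transitive tournament of $n$ agents it falls from $n$ to $(1+o(1))\ln(n/\beta)$, provided that $\ln(1/\beta)=o(n)$. On any network, for fixed $\beta\in(0,1]$, it lies between $\omega/2$ and $O(\omega\log^2 n)$, where $\omega$ is the size of the largest group of mutual raters. We construct networks on which this upper bound is tight up to a factor of $O(\log\log n)$.

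## 1. Introduction

A centre that contracts out a task needs to know how much each contractor would charge and how likely each is to succeed. The best evidence on the second question often comes from rival contractors, who may gain by distorting it. Ramchurn, Mezzetti, Giovannucci, Rodriguez-Aguilar, Dash, and Jennings (2009) resolve this conflict by tying every agent's payment to the success of the winner. Their trust-based mechanism is incentive compatible, individually rational and efficient. However, it is not budget balanced, and they leave open the trade-off between efficiency and the centre's profit (see their Sections 3.3.2 and 6).

In their model, everybody rates everybody. At the other extreme, when agents rate only themselves, a single task can be allocated efficiently with no deficit (Porter, Ronen, Shoham, & Tennenholtz, 2008). Real rating systems lie in between: firms rate their former subcontractors, and senior staff rate junior staff. We therefore ask which patterns of rating make trust expensive.

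The answer involves three parameters of the rating network:

- $\Delta$ is the largest number of peers who rate any one agent.
- $\tau$ is the size of the longest *chain*, a sequence of agents in which each rates all the later ones.
- $\omega$ is the size of the largest group whose members all rate each other.

We have $\omega\le\tau\le\Delta+1$, and either gap can be arbitrarily large. Let $\rho_\beta$ be the best welfare ratio attainable when the expected deficit may be at most $\beta$ times the optimal welfare. For a single task we obtain the following results. The upper bounds hold for all trust functions, and the lower bounds hold for all *responsive* ones (Definition 1).

1. We prove that $\rho_0=\tau$ on every network. Thus, forbidding reciprocal ratings, or even all cycles of ratings, need not help a centre that cannot make a loss.

2. We design a mechanism that gives raters small stakes in the best performer. For $0<\beta\le1$, it has ratio at most $(1+o(1))\ln(\Delta/\beta)$ on acyclic networks as $\Delta/\beta\to\infty$. On a chain of $n$ agents with $\ln(1/\beta)=o(n)$, this is optimal, including the leading constant.

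3. We show that $\omega/2\le\rho_\beta=O(\omega\log(2\Delta)\log(2\Delta/\beta))$ whenever $\Delta\ge1$ and $0<\beta\le1$. We also construct networks with $\rho_1=\Omega(\omega\log^2n/\log\log n)$.

4. We show that full efficiency is possible if and only if $\beta\ge\Delta$, and that the payment scheme of Ramchurn et al. attains this threshold.

Section 2 reviews related work and Section 3 gives the model. Section 4 treats the case without a subsidy and develops the tools for all our lower bounds. Section 5 adds the subsidy, and Section 6 discusses limitations and open questions.

## 2. Related Work

The first relevant line of work uses payments made after execution. Ramchurn et al. (2009) extend the mechanism of Porter et al. (2008) to peer ratings, building on Mezzetti (2004). Zhao, Ramchurn, and Jennings (2015) study the valuations and trust functions for which such payments remain truthful. These papers implement the efficient allocation, and do not determine the welfare attainable with peer ratings under a budget.

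The second line concerns approximation in auctions with interdependent values. Eden, Goldner, and Zheng (2022) give a $2(\Delta+1)$-approximation when each value depends on at most $\Delta$ rival signals, and exhibit instances requiring $\Delta+1$. Eden, Feldman, Mauras, and Mohan (2024) attain $\Delta+1$. Closest to our question is Feldman (2026), who determines the optimal universally truthful ratio for each dependency graph with $\Delta=1$: it is the fractional chromatic number. Our characterisation covers every degree, for truthfulness in expectation. Moreover, the lower bounds in that literature do not transfer to our setting. They concern payments that depend only on reports, whereas contingent payments make the efficient allocation implementable. The constant ratios known for submodular valuations do not transfer either, since an agent's surplus can be negative and its positive part need not be submodular.

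Finally, we borrow several ideas. Giving a fixed probability to every agent who might be the best, and using harmonic allocation probabilities, both follow Eden et al. (2022). Our treatment of acyclic networks is related to one-way trading (El-Yaniv, Fiat, Karp, & Turpin, 2001) and to online allocation with cancellation fees (Babaioff, Hartline, & Kleinberg, 2009; Ashwinkumar & Kleinberg, 2009). The degree estimate in Proposition 6 is a variant of one used for feedback graphs by Alon et al. (2017). Lemma 4 is a fractional relative of the fact that iterated directed triangles have large clique number (Aboulker, Aubian, Charbit, & Lopes, 2023).

## 3. Task Allocation on a Rating Network

We use the following running example.

**Example 1.** *A publisher needs a book translated and has a panel of 1,000 translators. Each has reviewed the work of everyone who joined the panel later, and can rate exactly those colleagues. Here $\omega=1$, $\tau=1000$ and $\Delta=999$.*

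### 3.1 The Setting

The centre has one task, worth 1 if it succeeds ($\kappa=1$) and 0 if it fails ($\kappa=0$). The outcome $\kappa$ is publicly observed. The agents $N=\{1,\dots,n\}$ form a known directed graph $G$ without loops, where an arc $(i,j)$ means that $i$ rates $j$. Let $R(i)$ be the set of peers whom $i$ rates, and let $\bar R(i)=N\setminus(R(i)\cup\{i\})$.

Agent $i$'s private type $\theta_i$ consists of a cost $c_i\ge0$ for attempting the task and ratings $\eta_i^j\in[0,1]$ for $j\in R(i)\cup\{i\}$. A known trust function $tr_j$ maps the true ratings of $j$ to its probability of success $p_j$. The *surplus* of $j$ is $s_j=p_j-c_j$, and the optimal welfare is
$$\mathrm{OPT}(s)=\max(0,s_1,\dots,s_n).$$
Let $b_i$ be the maximum of 0 and the surpluses of the agents in $\bar R(i)$. Note that $i$'s report cannot affect these surpluses.

**Definition 1.** *The trust functions are **responsive** if, on some non-empty open box of rating profiles, every $tr_j$ is positive and continuously differentiable, and $\partial tr_j/\partial\eta_i^j\ne0$ for every arc $(i,j)$.*

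The weighted averages of Ramchurn et al. are responsive whenever the peers' weights are positive, however small they are.

### 3.2 Desiderata

A mechanism maps reports, Borel measurably, to allocation probabilities $x_j$ with $\sum_jx_j\le1$ and to payments of any size and sign. Agent $i$ receives $r_i(j,\kappa)$ if $j$ attempts the task with outcome $\kappa$, and $r_i(\varnothing)$ if nobody does. Its expected utility is
$$\sum_jx_j\big[p_jr_i(j,1)+(1-p_j)r_i(j,0)\big]+\Big(1-\sum_jx_j\Big)r_i(\varnothing)-x_ic_i,\tag{1}$$
where $x$ and $r$ depend on the reports, while $p$ and $c_i$ are the true values. Under truthful reporting, we write $U_i(\theta)$ for this utility and $W(\theta)=\sum_jx_js_j$ for the welfare. The centre's expected deficit is then $\sum_iU_i-W$.

**Definition 2.** *A mechanism is **$\beta$-admissible** if it has the following properties at every type profile.*

- ***Incentive compatibility:** if the others report truthfully, then $i$'s true type maximises (1).*
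- ***Individual rationality:** $U_i\ge0$ for all $i$.*
- ***Bounded deficit:** $\sum_iU_i\le W+\beta\,\mathrm{OPT}$.*

**Definition 3.** *A mechanism **guarantees** $\alpha$ if $W\ge\alpha\,\mathrm{OPT}$ at every profile. For given trust functions, $\rho_\beta(G)$ is the infimum of $1/\alpha$ over all guarantees of $\beta$-admissible mechanisms.*

## 4. Allocation without a Subsidy

We first give a simple mechanism with no deficit. We then show that no payment scheme improves on it, on any network.

### 4.1 The Leader Mechanism

Rank the agents by reported surplus, breaking ties by index. Call $i$ a *leader* if $s_i>0$ and $i$ outranks everyone in $\bar R(i)$. Each leader receives the task with probability $1/\tau$, and is paid $\kappa-b_i$ when it does. There are no other payments.

**Proposition 1.** *For any trust functions, the leader mechanism is $0$-admissible and guarantees $1/\tau$.*

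*Proof.* Each leader rates every leader who outranks it. The leaders therefore form a chain, so the probabilities sum to at most 1. Agent $i$ obtains $(s_i-b_i)/\tau$, with its true $s_i$, if its report makes it a leader, and obtains 0 otherwise. The truth selects the larger of these. The centre never pays more than $\kappa$. Finally, all leaders have positive surplus, and the top-ranked agent is a leader whenever $\mathrm{OPT}>0$. □

### 4.2 Constraints on Every Mechanism

In this subsection, the trust functions are responsive and we fix a $\beta$-admissible mechanism that guarantees $\alpha$. This mechanism may compare ratings with each other, or treat a low rating differently from a high cost. Our first step averages out these possibilities. We write $e_i$ for the $i$th unit vector.

**Lemma 1.** *There are functions $\bar x:\mathbb R^n\to[0,1]^n$ and $\bar u:\mathbb R^n\to[0,\infty)^n$ such that, for all $s$:*

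*(a) $\sum_i\bar x_i(s)\le1$ and $\sum_i\bar x_i(s)s_i\ge\alpha\,\mathrm{OPT}(s)$;*

*(b) $\sum_i\bar u_i(s)\le\sum_i\bar x_i(s)s_i+\beta\,\mathrm{OPT}(s)$;*

*(c) $\bar u_i(s+te_i)\ge\bar u_i(s)+t\bar x_i(s)$ for all $i$ and all real $t$;*

*(d) $t\mapsto\bar u_i(s+te_j)$ is convex whenever $i$ rates $j$.*

*Proof.* Choose a closed box $I$ of positive volume inside the box of Definition 1. Let $\theta(\eta,s)$ be the profile with ratings $\eta$ and costs $c_j=p_j(\eta)-s_j$. For fixed $s$ and small $\gamma>0$, the costs in $\theta(\eta,\gamma s)$ are non-negative for all $\eta$ in a neighbourhood of $I$. With $\eta$ uniform on $I$, define
$$x^\gamma(s)=\mathbb E\,x(\theta(\eta,\gamma s)),\qquad u^\gamma(s)=\mathbb E\,\gamma^{-1}U(\theta(\eta,\gamma s)).$$
Each coordinate of the second integrand lies in $[0,(1+\beta)\mathrm{OPT}(s)]$. These functions satisfy (a) and (b). They also satisfy (c), because an agent with cost $c_i-\gamma t$ can report $c_i$.

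Now let $i$ rate $j$, and let $t$ range over a bounded interval. Let $\Phi_t(\eta)$ be obtained from $\eta$ by moving $\eta_i^j$ alone until $p_j$ has changed by $\gamma t$. By responsiveness, for small $\gamma$ this map is well defined and injective on $I$, and moves points by $O(\gamma)$. Its Jacobian determinant is the ratio of the values of $\partial tr_j/\partial\eta_i^j$ at $\eta$ and at $\Phi_t(\eta)$, which tends to 1 uniformly. Hence the distribution of $\Phi_t(\eta)$ tends to that of $\eta$ in total variation.

As $t$ varies, the profiles $\theta(\Phi_t(\eta),\gamma(s+te_j))$ differ only in $\eta_i^j$. For each fixed report of $i$, expression (1) is affine in $p_j$, and hence in $t$. By incentive compatibility, $U_i$ is the maximum of these affine functions, so it is convex in $t$. Averaging over $\eta$ and using the bound on the integrand, we see that $u_i^\gamma(s+te_j)$ is within $o(1)$ of a convex function of $t$.

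Set $(x^\gamma,u^\gamma)$ to zero where it is undefined. By Tychonoff's theorem, this family has a pointwise cluster point $(\bar x,\bar u)$ as $\gamma\to0$. Each required inequality involves finitely many points $s$, and so holds for this cluster point. □

By (c), $\bar u_i$ is convex in $s_i$ with subgradient $\bar x_i$. Thus $\bar x_i$ is non-decreasing in $s_i$, and we have the usual envelope formula (Myerson, 1981):
$$\bar u_i(s+te_i)-\bar u_i(s)=\int_0^t\bar x_i(s+ye_i)\,dy.\tag{2}$$

The next lemma contains the main economic constraint. Each rater of $j$ holds a non-negative stake in $j$'s surplus, and these stakes must all be financed by the subsidy.

**Lemma 2.** *If $i$ rates $j$, then $\sigma_{ij}(s)=\lim_{t\to\infty}\bar u_i(s+te_j)/t$ exists and does not depend on $s_i$. Moreover, for $t\ge0$,*
$$0\le\bar u_i(s+te_j)-\bar u_i(s)\le t\,\sigma_{ij}(s),\qquad\text{and}\qquad\sum_{i\text{ rates }j}\sigma_{ij}(s)\le\beta.$$

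*Proof.* The function $t\mapsto\bar u_i(s+te_j)$ is convex. By (b), it is bounded as $t\to-\infty$, so it is non-decreasing. It also grows at most linearly, so its slopes increase to a finite limit $\sigma_{ij}(s)$. By (2), $\bar u_i$ is 1-Lipschitz in $s_i$, so this limit does not depend on $s_i$.

As $t\to\infty$, $\bar x_j(s+te_j)$ increases to some $x_\infty$, and (2) gives $\bar u_j(s+te_j)/t\to x_\infty$. Apply (b) at $s+te_j$, divide by $t$, and take limits. This gives $x_\infty+\sum_i\sigma_{ij}(s)\le x_\infty+\beta$. □

When many agents play the same role, a typical one must therefore have a tiny stake. Its allocation then hardly depends on the agents it rates. To formalise this, let $H$ be a network on $m$ vertices, with out-neighbourhoods $R_H(v)$. We say that $G$ *contains an $M$-fold blow-up of $H$* if there are disjoint sets $N_v$ of $M$ agents each, one for each $v\in H$, such that everyone in $N_v$ rates everyone in $N_w$ whenever $w\in R_H(v)$.

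**Lemma 3.** *Let $G$ contain an $M$-fold blow-up of $H$. Choose numbers $0<l_v<h_v$ for $v\in H$, and put*
$$\zeta=\frac{\beta}{M}\cdot\frac{\sum_wh_w}{\min_v(h_v-l_v)}.$$
*There are numbers $X_v(S)\ge0$, for $v\in S\subseteq H$, such that for all non-empty $S$:*

*(i) $X_v(S)$ depends on $S$ only through $S\setminus R_H(v)$;*

*(ii) $\sum_{v\in S}X_v(S)\le1+m\zeta$;*

*(iii) $\sum_{v\in S}h_v\,(X_v(S)+\zeta)\ge\alpha\max_{v\in S}l_v$.*

*Proof.* Fix an integer $J$. Independently for each $v$, choose an agent $\phi(v)$ uniformly from $N_v$, and a number $\xi_v$ uniformly from the grid $\{l_v+k(h_v-l_v)/J:1\le k\le J\}$. Let $s^S$ have entry $\xi_v$ at $\phi(v)$ for $v\in S$, and zeros elsewhere. Put $Y_v(S)=\mathbb E\,\bar x_{\phi(v)}(s^S)$. By (a), these numbers satisfy (ii) and (iii) with 0 in place of $\zeta$.

By monotonicity and (2), $Y_v(S)$ is within $1/J$ of
$$\frac{\mathbb E\big[\bar u_{\phi(v)}(s^S|_{\xi_v=h_v})-\bar u_{\phi(v)}(s^S|_{\xi_v=l_v})\big]}{h_v-l_v}.$$
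Add a vertex $w\in R_H(v)\setminus S$ to $S$. By Lemma 2, each of the two utilities increases by an amount between 0 and $h_w\,\sigma_{\phi(v)\phi(w)}(s^{S\setminus\{v\}})$. The choice of $\phi(v)$ is independent of $\phi(w)$ and $s^{S\setminus\{v\}}$. Hence Lemma 2 bounds the expectation of this stake by $\beta/M$, and
$$|Y_v(S\cup\{w\})-Y_v(S)|\le\frac{\beta h_w}{M(h_v-l_v)}+\frac2J.$$

Let $J\to\infty$ along a subsequence on which all the $Y_v(S)$ converge, and replace them by their limits. Define $X_v(S)=Y_v(S\setminus R_H(v))$. Then (i) holds, and $|X_v(S)-Y_v(S)|\le\zeta$ gives (ii) and (iii). □

### 4.3 The Exact Ratio

**Proposition 2.** *For every network and all responsive trust functions, $\rho_0(G)=\tau$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, apply Lemma 3 to a chain $H=\{1,\dots,\tau\}$, with $M=1$, $l_k=K^k$ and $h_k=K^k+1$ for some $K>1$. Since $\beta=0$, we have $\zeta=0$. By (i), $X_k(H)=X_k(\{1,\dots,k\})$. Applying (ii) and (iii) to $\{1,\dots,k\}$ gives
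$$(K^k+1)X_k(H)+K^{k-1}+1\ge\alpha K^k,$$
so $X_k(H)\ge\alpha-3/K$. By (ii), $\tau(\alpha-3/K)\le1$. Now let $K\to\infty$. □

Thus, the publisher of Example 1 can guarantee no more than it would by offering the job to a random translator. In contrast, a triangle-free network of mutual ratings has $\rho_0\le2$, however large its degrees or its chromatic number.

## 5. Allocation with a Subsidy

The leader mechanism wastes probability on leaders who are far worse than someone they rate. It cannot drop them, since they would then understate their ratings. However, a very small stake in a much better agent is enough to make such a leader withdraw. Throughout this section we assume $\Delta\ge1$.

### 5.1 The Allocation Rule and Payment Scheme

A *stake mechanism* has parameters $\lambda,\varepsilon\in(0,1]$ and random thresholds $t_i\ge\varepsilon b_i$. The threshold $t_i$ may depend only on a random seed and on the surpluses in $\bar R(i)$. All quantities below are computed from the reports.

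If $\mathrm{OPT}=0$, nothing is allocated or paid. Otherwise, let $j^*$ be the top-ranked agent, and put $g_i=\varepsilon(\mathrm{OPT}-b_i)$. We say that $i$ *claims* the task under a given seed if
$$s_i-t_i\ge g_i.$$
Let $q_i$ be the probability that $i$ claims, and let $T_i=\mathbb E[t_i\mathbf 1\{i\text{ claims}\}]$. The centre proceeds as follows.

1. It allocates the task with probabilities $x_i=\lambda q_i$ for $i\ne j^*$, and $x_{j^*}=\lambda q_{j^*}+\lambda\varepsilon(1-q_{j^*})$.

2. If an agent $i\ne j^*$ is chosen, that agent receives $\kappa-\lambda T_i/x_i$, and nobody else is paid.

3. If $j^*$ is chosen, the payments are
$$r_{j^*}=\kappa-\frac{\lambda T_{j^*}+\lambda\varepsilon(1-q_{j^*})b_{j^*}}{x_{j^*}},\qquad r_i=\frac{\lambda\varepsilon(1-q_i)}{x_{j^*}}\,(\kappa-c_{j^*}-b_i)\quad(i\ne j^*).$$

We will use two observations repeatedly. First, a claimant has $s_i\ge t_i+g_i\ge\varepsilon\,\mathrm{OPT}$. Second, $g_i\le\varepsilon\,\mathrm{OPT}$, and $g_i=0$ unless $i$ is $j^*$ or rates $j^*$.

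### 5.2 Economic Properties

**Proposition 3.** *Suppose that $\sum_iq_i\le Q$ at every profile with $\mathrm{OPT}>0$, and let $\lambda=1/(Q+1)$. For any trust functions, the stake mechanism is $\varepsilon\Delta$-admissible, and $W\ge\lambda\sum_iq_is_i$ at these profiles.*

*Proof.* The allocation probabilities sum to at most $\lambda(Q+\varepsilon)\le1$, and the welfare bound is immediate.

Let the others report truthfully, and let $s$ denote the true surpluses. Agent $i$'s report cannot affect $t_i$ or $b_i$. Its utility is either 0 or
$$\lambda\,\mathbb E\big[\mathbf 1\{i\text{ claims}\}(s_i-t_i)+\mathbf 1\{i\text{ does not claim}\}\,\varepsilon(s_{j^*}-b_i)\big],$$
where the report determines only the claiming event and the identity of $j^*$. This formula also covers the case $i=j^*$. In all cases, the utility is at most
$$\lambda\,\mathbb E\max\big(s_i-t_i,\ \varepsilon(\mathrm{OPT}(s)-b_i)\big).$$
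This bound is non-negative and the truth attains it. Hence the mechanism is incentive compatible and individually rational.

Finally, the performer never receives more than $\kappa$. The expected payments to the other agents total $\lambda\sum_{i\ne j^*}(1-q_i)g_i\le\varepsilon\Delta\,\mathrm{OPT}$. □

### 5.3 Acyclic Networks

**Proposition 4.** *Let $G$ be acyclic, let $0<\beta\le1$, and suppose that $\Lambda=\ln(\Delta/\beta)>3$. For any trust functions,*
$$\rho_\beta(G)\le\frac{\Lambda+\ln\Lambda+2}{1-3/\Lambda}.$$

*Proof.* Number the agents so that each rates only later ones, and let $a_i=\max(0,s_1,\dots,s_{i-1})$. Take $\varepsilon=\beta/(\Delta\Lambda)$, a seed $z$ uniform on $(0,1)$, and $t_i=\max(\varepsilon b_i,\ a_i/z)$. Then $i$ claims exactly when $s_i\ge\varepsilon\,\mathrm{OPT}$ and $s_i-g_i\ge a_i/z$.

Call $i$ a *record* if $s_i>a_i$ and $s_i\ge\varepsilon\,\mathrm{OPT}$. Only records can claim, and each record satisfies
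$$q_i\le1-a_i/s_i,\qquad q_is_i\ge s_i-g_i-a_i.$$
For the first record, $a_i<\varepsilon\,\mathrm{OPT}$. For each later record, $a_i$ is the surplus of the previous one. The last record has surplus $\mathrm{OPT}$. Using $1-a/s\le\ln(s/a)$ for the later records, both sums telescope:
$$\sum_iq_i\le1+\ln(1/\varepsilon),\qquad\sum_iq_is_i\ge\big(1-(\Delta+2)\varepsilon\big)\mathrm{OPT}\ge(1-3/\Lambda)\,\mathrm{OPT}.$$
Proposition 3 completes the proof. □

**Example 2.** *If the publisher accepts an expected loss of at most 1% of the optimal welfare, its ratio falls from 1,000 to below 22.*

We now show that the logarithm and its leading constant are both necessary.

**Proposition 5.** *Let $G_n$ be the network on $n$ agents in which $i$ rates $j$ exactly when $i<j$. Let $\beta=\beta(n)\in(0,1]$ satisfy $\ln(1/\beta)=o(n)$. For responsive trust functions,*
$$\rho_\beta(G_n)=(1+o(1))\ln(n/\beta).$$

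*Proof.* The upper bound is Proposition 4. For the lower bound, fix $\delta\in(0,1)$ and put
$$A=\ln(n/\beta),\qquad r=1+\delta,\qquad L=\lfloor(1-\delta)A/\delta\rfloor.$$
Since $L=o(n)$, for large $n$ the network contains an $M$-fold blow-up of the chain $H=\{1,\dots,L\}$ with $M\ge n/(2L)$. Apply Lemma 3 with $l_k=r^{k-1}$ and $h_k=r^k$. As $r^L\le e^{(1-\delta)A}$, we have
$$L\zeta\le2L^3e^{-\delta A}/\delta\to0.$$
By (i), and by (iii) applied to $\{1,\dots,k\}$,
$$\sum_{j\le k}r^{j-k}\big(X_j(H)+\zeta\big)\ge\alpha/r.$$
Summing over $k$ and using (ii) gives $L\alpha/r\le(r/\delta)(1+2L\zeta)$. Hence $1/\alpha\ge\big((1-\delta)/(1+\delta)^2-o(1)\big)A$. Since $\delta$ is arbitrary, the result follows. □

### 5.4 General Networks

With a subsidy, long chains are no longer a serious obstacle. Up to logarithmic factors, only groups of mutual raters matter.

**Proposition 6.** *Let $0<\beta\le1$. For every network and any trust functions,*
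$$\rho_\beta(G)=O\big(\omega\,\log(2\Delta)\,\log(2\Delta/\beta)\big).$$
*For responsive trust functions, we also have $\rho_\beta(G)\ge\omega/(1+\beta)$.*

*Proof.* For the lower bound, let $C$ be a group of $\omega$ mutual raters, with indicator vector $\mathbf 1_C$. By (a), $\bar x_i(ye_i)\ge\alpha$ for $y>0$, so (2) gives $\bar u_i(e_i)\ge\alpha$. By Lemma 2, $\bar u_i(\mathbf 1_C)\ge\alpha$ for every $i\in C$. Then (b) gives $\omega\alpha\le1+\beta$.

For the upper bound, take $\varepsilon=\beta/(12\Delta)$. The seed consists of a uniform $y\in[0,1)$ and an independent, uniformly random order of the agents. For $s>0$, let $f(s)$ be the largest number of the form $2^{k+y}$, with $k\in\mathbb Z$, that is at most $s$. Agents with positive surplus and the same value of $f$ form a *band*. Each $j\in\bar R(i)$ with $s_j>0$ sets a price for $i$, equal to $f(s_j)$ if $i$ precedes $j$ and to $2f(s_j)$ otherwise. Let $t_i$ be the largest such price, or 0 if there is none. Then $t_i\ge b_i/2\ge\varepsilon b_i$.

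*Welfare.* Let $i$ be the first agent of the highest band. Then $t_i\le f(s_i)$ and $f(s_i)>\mathrm{OPT}/2$. Thus $i$ claims unless $g_i>0$ and $s_i<(1+2\varepsilon)f(s_i)$. At most $\Delta+1$ agents have $g_i>0$, and this set does not depend on the seed. For each of them, the second event has probability at most $\log_2(1+2\varepsilon)\le3\varepsilon$. Since $3\varepsilon(\Delta+1)\le1/2$, we obtain $\sum_iq_is_i\ge\mathrm{OPT}/4$.

*Number of claims.* Fix $y$. All claimants lie in the at most $2+\log_2(1/\varepsilon)$ bands that contain a surplus in $[\varepsilon\,\mathrm{OPT},\mathrm{OPT}]$. Consider one such band $S$, and put $d_i=|S\setminus R(i)|$ for $i\in S$. Agent $i$ can claim only if it comes first in $S\setminus R(i)$, which has probability $1/d_i$.

The agents with $d_i\ge|S|/2$ contribute at most 2 to $\sum_i1/d_i$. Each remaining agent rates more than half of $S$. Since $S$ contains at most $\Delta|S|$ arcs, there are fewer than $2\Delta$ of them. Sort them by increasing $d_i$, and consider the first $k$. By Turán's theorem, at most $(1-1/\omega)k^2/2$ of their pairs rate each other mutually. Every other pair contributes at least 1 to the sum of their $d_i$, as does each agent itself. That sum is therefore at least $k^2/(2\omega)$, so the $k$th agent has $d_i\ge k/(2\omega)$. It follows that
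$$\sum_iq_i\le Q=\big(2+2\omega(1+\ln2\Delta)\big)\big(2+\log_2(12\Delta/\beta)\big).$$
By Proposition 3, $\rho_\beta(G)\le4(Q+1)$. □

This bound has one more logarithm than the acyclic one. We next show that directed cycles do force almost all of this additional loss.

Let $D_0$ be a single vertex. Form $D_{d+1}$ from three copies $A_0,A_1,A_2$ of $D_d$ by letting everyone in $A_k$ rate everyone in $A_{k+1}$, with indices taken modulo 3. Thus $D_d$ has $3^d$ vertices and no mutual ratings.

**Lemma 4.** *Let $Z_v(S)\ge0$, for $v\in S\subseteq D_d$, depend on $S$ only through $S\setminus R_{D_d}(v)$. If $\sum_{v\in S}Z_v(S)\ge a$ for every non-empty $S$, then $\sum_{v\in S}Z_v(S)\ge a(1+d/3)$ for some non-empty $S$.*

*Proof.* The case $d=0$ is immediate. In $D_{d+1}$, induction gives non-empty sets $S_k\subseteq A_k$, each with total at least $a(1+d/3)$. In $S_0\cup S_1\cup S_2$, one of the three parts contributes at least $a/3$. By symmetry, let it be $S_1$. Now delete $S_2$. The contribution of $S_1$ is unchanged, because its members rate all of $S_2$. The members of $S_0$ rate all of $S_1$, so they now contribute what they would alone. Hence $S_0\cup S_1$ has total at least $a(1+d/3)+a/3$. □

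**Proposition 7.** *For all integers $d\ge2$ and $1\le\omega\le2^d$, there is a network $G$ with $n=2^{\Theta(d)}$ agents whose largest group of mutual raters has size $\omega$, such that for all responsive trust functions and all $\beta\le1$,*
$$\rho_\beta(G)\ge\frac{\omega d}{24}\left\lfloor\frac d{\log_2d}\right\rfloor=\Omega\!\left(\frac{\omega\log^2n}{\log\log n}\right).$$

*Proof.* Put $L=\lfloor d/\log_2d\rfloor$ and $K=d^2$, so that $dL\le K$ and $K^L\le4^d$. A *column* consists of $L$ tiers, each a copy of $D_d$, in which every vertex also rates all vertices of higher tiers. Let $H$ consist of $\omega$ columns, with every vertex rating all vertices of the other columns. Then $H$ has $m=\omega L3^d$ vertices. Let $G$ be the $M$-fold blow-up of $H$ with no further arcs, where $M=12m^34^d$. Two agents rate each other exactly when they come from different columns, so $G$ has the stated parameters.

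Consider a $\beta$-admissible mechanism that guarantees $\alpha$. We may assume $\alpha\ge1/m$, since otherwise the bound holds. Apply Lemma 3 with $l_v=K^k$ and $h_v=2K^k$ for $v$ in tier $k$. Then
$$m\zeta\le2m^24^d/M=1/(6m)\le\alpha/6.$$
Write $\mu(S)=\sum_{v\in S}X_v(S)$. We claim that each column contains a set with $\mu\ge\alpha dL/12$.

Suppose that some column does not. Within it, let $P$ be any subset of the tiers below $k$, and let $S$ be a non-empty subset of tier $k$. By (i), $X_v(P\cup S)=X_v(P)$ for $v\in P$. Applying (iii) to $P\cup S$ and dividing by $2K^k$ gives
$$\sum_{v\in S}X_v(P\cup S)\ge\frac\alpha2-\frac{\mu(P)}K-m\zeta\ge\frac\alpha2-\frac\alpha{12}-\frac\alpha6=\frac\alpha4.$$
Lemma 4, applied to $Z_v(S)=X_v(P\cup S)$, now gives a set $S$ with $\mu(P\cup S)\ge\mu(P)+\alpha d/12$. Starting from the empty set and doing this in each of the $L$ tiers yields a set with $\mu\ge\alpha dL/12$. This contradiction proves the claim.

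Take such a set from every column. By (i), their values of $\mu$ add when we form their union. Hence (ii) gives $\omega\alpha dL/12\le1+m\zeta\le2$. □

### 5.5 The Subsidy Needed for Full Efficiency

Finally, we return to the efficient mechanism with which we began.

**Proposition 8.** *For responsive trust functions, a $\beta$-admissible mechanism with $W=\mathrm{OPT}$ at every profile exists if and only if $\beta\ge\Delta$.*

*Proof.* The single-task mechanism of Ramchurn et al. (2009, Equations 11–15) is efficient and incentive compatible. It gives agent $i$ utility $\mathrm{OPT}-B_i$, where $B_i\ge0$ is any function of the other agents' reports. Choose $B_i=b_i$. Each utility then lies in $[0,\mathrm{OPT}]$, and only the top-ranked agent and its raters can have positive utility. Hence the deficit is at most $\Delta\,\mathrm{OPT}$.

Conversely, let $\alpha=1$, let $i$ rate $j$, and let $t>0$. By (a) and (2), $\bar u_i(te_i)\ge t$, so Lemma 2 gives $\bar u_i(te_i+te_j)\ge t$. For $0\le y<t$, (a) forces $\bar x_i(ye_i+te_j)=0$. By (2), therefore, $\bar u_i(te_j)\ge t$. Thus $\sigma_{ij}(0)\ge1$ for every rater $i$ of $j$, and Lemma 2 gives $\Delta\le\beta$. □

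## 6. Discussion

We have shown that a different feature of the rating network limits the centre at each level of budget. Under responsive trust, the longest chain fixes the ratio when no deficit is allowed. With a fixed small subsidy, the largest group of mutual raters fixes it up to logarithmic factors. The largest number of raters fixes the subsidy needed for full efficiency. In particular, a ban on reciprocal ratings may achieve nothing by itself, but it always yields a polylogarithmic ratio when combined with a fixed small subsidy. Several issues remain.

- **The Remaining Gap**: For fixed $\beta$, Propositions 6 and 7 differ by a factor of $O(\log\log n)$, which we have not closed.

- **Small Margins**: Our lower bounds use profiles in which costs are close to expected values. This is why they apply even when peer ratings carry very little weight. They do not rule out small additive losses, or better ratios when the surplus is known to be large.

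- **Strength of Incentives**: Our mechanisms rely on risk neutrality towards the centre's lottery, and may leave the task unallocated. An agent may also be indifferent between several ratings. The optimal ratios under universal truthfulness remain open.

- **Multiple Tasks**: The lower bounds apply to any richer model that contains our single-task setting. We do not know whether the same three parameters govern combinatorial valuations.
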